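# The Number of Membership Queries for Exact Identification of Regular Expressions from Uniform Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact learning of regular expressions from long $c$-uniform examples and membership queries is considered. An example is $c$-uniform if the numbers of repetitions of its loops differ by a factor of at most $c$. Brāzma showed that a long example of this kind reveals the loop structure of a union-free expression. He suggested that queries then give the exact language if no loop body generates a proper power.

The query complexity is determined for union-free expressions with this property and of size at most $n$, over a fixed alphabet of at least two letters. For $c=1$ it is exactly $\lceil\log_2(n-1)\rceil$, attained in time polynomial in the length of the example. For every $c>1$ it is $2^{\Theta(n)}$, however long the examples are. The lower bound already holds at star-height 2, with every loop repeated $f$ or $f+1$ times. If $n$ is not given, $O(\log n)$ queries still suffice for $c=1$, while for $c>1$ no function of the target bounds the number of queries. Allowing either proper powers or unions makes the number superpolynomial even for $c=1$.

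## 1 Introduction

By the results of Gold [9], positive examples alone do not suffice to identify the regular languages in the limit. Two ways of helping the learner are to choose the examples well and to answer its questions. For deterministic automata the combination is very effective. Angluin [2] showed that membership queries alone require exponential effort, but that polynomially many suffice together with a representative sample.

For regular expressions, Brāzma [5] proposed $c$-uniform examples. From one long enough example his algorithm restores a union-free expression up to *rough equivalence*, which keeps the loops but confuses, for instance, $a^*$, $a^*a$ and $(aa)^*$. The paper ends by proposing membership queries as a way to remove this imprecision. It conjectures that exact learning is then possible at least when no loop body generates a proper power. We call such expressions *power-free*.

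The positive results known to us restrict the expressions in other ways. Kinber [10] learns a class of expressions from representative examples and restricted subset queries, and its subclass of loop depth 1 with membership queries. Brāzma and Čerāns [6] restore certain unambiguous expressions from one long example. The closest result is by Kinber [11]. He learns unambiguous union-free expressions of loop depth 2 in polynomial time, using membership queries and one example in which every loop is unfolded at least twice.

On the negative side, Attias, Reyzin, Srebro and Vardi [4] prove conditional hardness of PAC-learning regular expressions with membership queries. Query lower bounds for shuffle ideals are given in [15]. Neither result concerns uniform examples.

In this paper we find the cost of the refinement proposed in [5]. There are two parts. In the first we show that if all loops are unfolded exactly the same number of times, the languages that can be the target form a chain, so binary search identifies the target. In the second we show that this cannot be extended. A difference of one between the numbers of unfoldings raises the cost from logarithmic to exponential. The same construction shows that unambiguity cannot be dropped from the theorem of [11]. None of our lower bounds uses a complexity assumption.

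Several ideas come from earlier work. The rules of rough equivalence are those that McCammond [14] used for $\omega$-terms over aperiodic semigroups. Almeida, Costa and Zeitoun [1] synchronize long expansions of such terms by the theorem of Fine and Wilf, and our Lemma 2 begins in the same way. Their conclusion holds modulo those rules, whereas we must keep the counts that the rules erase. Treating a common exponent as an indeterminate goes back to Lyndon [12]. The adversary argument of Lemma 4 is Angluin's [3], and padding a pattern with optional blocks is familiar from hardness proofs such as those in [13].

## 2 Theoretical Approach

Fix a finite alphabet $\Sigma$ with at least two letters. A *$*$-expression* is built from words by concatenation and iteration. A subexpression $(T)^*$ is a *term*, and $T$ is its *body*. The *size* $|E|$ of an expression counts its letters, stars and union signs. Its *height* is the nesting depth of its stars, and its language is $\mathcal L(E)$.

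To *unfold* a term $T^*$ with the *factor* $j$ is to replace it by $j$ copies of $T$. A word obtained from $E$ by repeated unfolding is an *example* of $E$. It is *$c$-uniform* if it can be obtained with positive factors, the largest being at most $c$ times the smallest.

We write $E[f]$ for the word obtained when all factors equal $f$. Thus the 1-uniform examples are the words $E[f]$ with $f\ge1$. Note that $E[0]$ is the unique shortest word of $\mathcal L(E)$.

*Rough equivalence* [5] is generated by the following replacements, where $m\ge1$:
$$(A^*)^*\leftrightarrow A^*,\quad A^*A^*\leftrightarrow A^*,\quad A(BA)^*\leftrightarrow(AB)^*A,\quad A^*A\leftrightarrow A^*,\quad (A^m)^*\leftrightarrow A^*.$$

A word is *primitive* if it is not of the form $A^m$ with $m>1$. In particular, it is nonempty. An expression is *power-free* if, for each of its terms $T^*$, all words of $\mathcal L(T)$ are primitive.

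A *sample* for a $*$-expression is a finite nonempty set of its $c$-uniform examples. For a union of $*$-expressions, as in [5], a sample consists of $c$-uniform examples of the components, at least one for each. A learner receives a sample for the target $E$, asks *membership queries* "is $W\in\mathcal L(E)$?", and outputs a regular expression. Learners are deterministic unless stated otherwise.

A learner *$c$-learns* a class if for each $E$ in the class there is an $l$ such that the output has the language $\mathcal L(E)$ whenever all examples in the sample have length at least $l$. Let $Q_c(n)$ be the least $q$ such that some learner $c$-learns the power-free $*$-expressions of size at most $n$ with at most $q$ queries on all long enough samples. This learner may depend on $c$ and $n$, and its run-time is unrestricted.

There is a trivial upper bound. List the $2^{O(n)}$ regular expressions of size at most $n$. While two inequivalent ones remain, query a word on which they differ and discard the wrong one. This gives
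$$Q_c(n)\le 2^{O(n)} \tag{1}$$
without any example.

A learner can also run this search for $n=1,2,\dots$ for as many steps as the sample has letters, and return the last result. So the conjecture of [5] holds in its literal form, even with time polynomial in the sample, because a long example pays for exhaustive search. The substantial question is whether the examples save queries.

**Theorem 1** *For $n\ge2$, $Q_1(n)=\lceil\log_2(n-1)\rceil$. Moreover, there is one algorithm, not given $n$, with the following property. For any power-free $*$-expression $E$ of size $n$ and any long enough 1-uniform example $X$ of $E$, it asks $O(\log n)$ queries and outputs an equivalent $*$-expression of size at most $n$ in run-time $O(|X|^4)$.*

**Theorem 2** *For every $k\ge1$ there are $2^k$ roughly equivalent power-free $*$-expressions of height 2 and size $O(k)$ with the following properties.*

1. *For each $f\ge1$ they have a common example $X_f$, obtained from each of them with the factors $f$ and $f+1$ only.*
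2. *A randomized algorithm that receives $X_f$ and asks at most $q$ queries identifies the language of a uniformly chosen one with probability at most $(q+1)/2^k$.*

*Consequently, $Q_c(n)=2^{\Theta(n)}$ for every $c>1$.*

In [5] the learner has no bound on the size of the target. In that setting even exponentially many queries are too few.

**Theorem 3** *There is a power-free $*$-expression $E_\circ$ of height 3 such that the following holds for every $c>1$. If a learner $c$-learns the power-free $*$-expressions of height 3, then the number of its queries on the target $E_\circ$ with the example $E_\circ[f]$ tends to infinity with $f$.*

The other two restrictions in Theorem 1 cannot be dropped either.

**Theorem 4** *Even if the size bound $n$ is given, 1-learning requires in the worst case*

1. *$2^{\Omega(n)}$ queries for $*$-expressions of height 2 that need not be power-free;*
2. *$2^{\Omega(\sqrt n)}$ queries for unions of power-free $*$-expressions of height 1.*

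## 3 The Algorithm

In this section we prove Theorem 1. Let us say that a $*$-expression is *primitive at $g$* if $T[g]$ is primitive for each of its terms $T^*$. A power-free $*$-expression is primitive at every $g$.

**Lemma 1** *Given a nonempty word $X$ and $g\ge2$, a smallest $*$-expression $F_g$ that is primitive at $g$ and satisfies $F_g[g]=X$ can be found in time $O(|X|^3)$.*

*Proof.* Let $s(U)$ be the smallest size of such an expression for a nonempty substring $U$ of $X$. An expression is a letter, a concatenation or a term. Hence $s(U)=1$ for a letter. Otherwise $s(U)$ is the least of the following numbers:

- $s(U')+s(U'')$, where $U=U'U''$ with both parts nonempty;
- $1+s(V)$, if $U=V^g$ with $V$ primitive.

There are $O(|X|^2)$ substrings. Each takes linear time, including the computation of its primitive root. ∎

We call $F_2,\dots,F_{|X|}$ the *candidates*, and denote by $C_t$ the set of candidates of size at most $t$. A set of candidates is *ordered* if for all its members $F,G$,
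$$G[0]\in\mathcal L(F)\iff |G[0]|\ge|F[0]|.$$
In an ordered set, shortest words of equal length are equal.

The algorithm is shown in Figure 1. Every candidate has size at most $|X|$, so the displayed condition can be tested for one pair in time $O(|X|^2)$, without queries. The total run-time is $O(|X|^4)$.

```
procedure EXACT(X) return expression;
    for g = 2 to |X| do compute F_g by Lemma 1;
    t := the largest integer ≤ |X| such that C_t is ordered;
    W_1, ..., W_m := the distinct words F[0], F in C_t,
                     in order of increasing length;
    query W_1, W_2, W_4, ..., and lastly W_m, until one is accepted;
    if none is accepted then return X;
    find by bisection the least i such that W_i is accepted;
    return a smallest F in C_t with F[0] = W_i;
end procedure;
```

Figure 1: Procedure **EXACT**

For instance, $X=(a^{f+1}b)^f$ is obtained from $(a^*ab)^*$ with the factor $f$, and from $(a^*aab)^*a^*aab$ with the factor $f-1$. The second language is contained in the first, and a query for the empty word tells them apart. We will prove that small expressions for a long word, primitive at their factors, always have comparable languages (Theorem 5).

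An *agreement* of $*$-expressions $E$ and $F$ is an infinite sequence of pairs $(f,g)$, with $f,g\to\infty$, such that for each pair

- $E[f]=F[g]$;
- $E$ is primitive at $f$, and $F$ is primitive at $g$.

If there is an agreement, every body contains a letter. Then, for nonempty $E$, the length $|E[f]|$ is a polynomial in $f$ whose degree is the height of $E$, and similarly for $F$. So either $E$ and $F$ are the same word, or both contain terms.

If $E$ has height $h\ge1$, write
$$E=P_0T_1^*P_1\cdots T_k^*P_k,$$
where the *main terms* $T_i^*$ have height $h$ and the $P_i$ have smaller height. For a vector $j$ of nonnegative integers put
$$E_j=P_0T_1^{j_1}P_1\cdots T_k^{j_k}P_k .$$
Then $E_j$ has height less than $h$, all its terms are terms of $E$, and $\mathcal L(E)=\bigcup_j\mathcal L(E_j)$.

We use the theorem of Fine and Wilf [8]: a word with periods $p$ and $p'$ and of length at least $p+p'$ has the period $\gcd(p,p')$.

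**Lemma 2** *Let $E$ and $F$ contain terms and have an agreement. After passing to a subsequence, the main terms of $E$ and those of $F$ can each be divided into $r$ nonempty groups of consecutive terms, of sizes $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_r$, so that:*

1. *Each integer $\Delta_s=\beta_sg-\alpha_sf$ is constant along the subsequence.*
2. *Let $J_s$ and $J'_s$ be the sums of vectors $j$ and $j'$ over the $s$-th groups of $E$ and $F$. If $J'_s=J_s+\Delta_s$ for all $s$, then $E_j[f]=F_{j'}[g]$ along the subsequence.*

*Proof.* Put $X=E[f]=F[g]$ and $N=|X|$. Asymptotic notation refers to the agreement, with constants depending on $E$ and $F$. We discard finitely many pairs where necessary.

A main term $T^*$ of $E$ produces an interval of $X$ that spells $T[f]^f$. We call it a *block*. It has length $\Theta(N)$ and the period $p=|T[f]|=\Theta(N/f)$. Only $O(N/f)$ positions lie outside the blocks of $E$. The same holds for $F$, with $g$ in place of $f$. In particular, all these periods are $o(N)$.

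The *run* of a block is the maximal interval of $X$ that contains the block and has its period $p$. Every substring of length $p$ in the run is a cyclic shift of a primitive word, and so is primitive.

Suppose that two runs with periods $p,p'$ share at least $p+p'$ positions. Their common part has the period $\gcd(p,p')$ and contains primitive substrings of lengths $p$ and $p'$. Hence $p=p'$. The union of the runs then has this period, so they coincide by maximality. Thus each run has a well-defined period, and different runs share fewer than $p+p'=o(N)$ positions. In particular, a run cannot contain a block whose run is different.

Each block of $E$ shares $\Omega(N)$ positions with some block of $F$, and conversely. Therefore $E$ and $F$ give the same runs. Number them $R_1,\dots,R_r$ by their left ends, and let their periods be $p_1,\dots,p_r$. Since $p_1$ is both $\Theta(N/f)$ and $\Theta(N/g)$, we have $g=\Theta(f)$.

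Let a block $I$ precede a block $I'$ of the same expression, and let their runs be different. The run of $I'$ does not contain $I$, so it begins to the right of the beginning of $I$. It therefore has a larger number than the run of $I$. So the blocks belonging to $R_1,\dots,R_r$ form consecutive groups, in this order, in both expressions. There are finitely many possible groupings, and we pass to a subsequence on which they are fixed.

The run $R_s$ consists of $\alpha_s$ blocks of $E$, some positions outside all blocks of $E$, and some positions shared with other runs. The same is true for $F$. Hence
$$|R_s|=\alpha_sfp_s+O(N/f)=\beta_sgp_s+O(N/f).$$
Dividing by $p_s=\Theta(N/f)$ shows that the integer $\Delta_s$ is bounded. On a further subsequence all $\Delta_s$ are constant, which proves 1.

For 2 we compute in the free group over $\Sigma$. Let $X_y$ be the prefix of $X$ of length $y$, and let $R_s$ occupy the positions $u+1,\dots,v$. The element
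$$\gamma_s=X_{y+p_s}X_y^{-1}\qquad(u\le y\le v-p_s)$$
does not depend on $y$, because increasing $y$ by one within this range appends the same letter to both prefixes.

If a block $T[f]^f$ of $R_s$ is preceded in $X$ by the prefix $Y$, then $\gamma_s=Y\,T[f]\,Y^{-1}$. Multiplication on the left by $\gamma_s^{\,i-f}$ turns any word $Y\,T[f]^fZ$ into $Y\,T[f]^iZ$. We change the blocks from right to left, so that each prefix $Y$ is still intact when it is used. This gives
$$E_j[f]=\gamma_1^{J_1-\alpha_1f}\cdots\gamma_r^{J_r-\alpha_rf}X,\qquad
F_{j'}[g]=\gamma_1^{J'_1-\beta_1g}\cdots\gamma_r^{J'_r-\beta_rg}X .$$
If $J'_s=J_s+\Delta_s$ for all $s$, the exponents coincide. Words over $\Sigma$ that are equal in the free group are identical, so 2 follows. ∎

**Lemma 3** *Let $E$ and $F$ have an agreement along which $g=\rho f+\delta$, for constants $\rho>0$ and $\delta\ge0$. Then $\mathcal L(E)\subseteq\mathcal L(F)$. If $\delta>0$ and the expressions contain terms, then also $|E[0]|>|F[0]|$.*

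*Proof.* We use induction on the height of $E$. At height 0 the two expressions are the same word. Otherwise apply Lemma 2. The number
$$\Delta_s=(\beta_s\rho-\alpha_s)f+\beta_s\delta$$
is constant while $f\to\infty$. Therefore $\Delta_s=\beta_s\delta\ge0$.

Given any nonnegative $j$, we can thus choose a nonnegative $j'$ with $J'_s=J_s+\Delta_s$ for all $s$. The subsequence from Lemma 2 is an agreement of $E_j$ and $F_{j'}$, with the same $\rho$ and $\delta$. By induction,
$$\mathcal L(E_j)\subseteq\mathcal L(F_{j'})\subseteq\mathcal L(F).$$
Taking the union over $j$ proves the inclusion.

Now let $\delta>0$ and take $j=0$. Then $E_j[0]=E[0]$ and $j'\ne0$. If $F$ has height 1, then $F_{j'}$ is a word longer than $F[0]$, and $E_j$ is the same word. If $F$ has greater height, then $F_{j'}$ contains a term, and hence so does $E_j$. By induction,
$$|E[0]|=|E_j[0]|>|F_{j'}[0]|\ge|F[0]|.\qquad∎$$

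**Theorem 5** *For every $n$ there is an $l$ with the following property. Let $E$ and $F$ be $*$-expressions of size at most $n$, primitive at $f$ and at $g$ respectively, such that $E[f]=F[g]$ has length at least $l$. If $f=g$, or if $|E[0]|\ge|F[0]|$, then $\mathcal L(E)\subseteq\mathcal L(F)$.*

*Proof.* There are finitely many pairs $E,F$. If the theorem fails, one pair with $\mathcal L(E)\not\subseteq\mathcal L(F)$ satisfies the hypothesis with arbitrarily long words. This gives an agreement, and both expressions contain terms.

If $f=g$ infinitely often, Lemma 3 with $\rho=1$, $\delta=0$ gives a contradiction. So $|E[0]|\ge|F[0]|$.

By Lemma 2, on a subsequence $g=\rho f+\delta$, where $\rho=\alpha_1/\beta_1$ and $\delta=\Delta_1/\beta_1$. If $\delta\ge0$, Lemma 3 gives $\mathcal L(E)\subseteq\mathcal L(F)$. If $\delta<0$, write $f=g/\rho-\delta/\rho$. Lemma 3 with the roles exchanged then gives $|F[0]|>|E[0]|$. Both cases are contradictions. ∎

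*Proof of Theorem 1.* Let $E$ be power-free with $|E|\le n$. A target without terms has no long examples, so assume that $E$ contains a term. Let $X=E[f]$ be long enough that $f\ge2$, $|X|>n$ and $|X|\ge l$, with $l$ from Theorem 5.

Since $f\le|X|$, the candidate $F_f$ exists, and $|F_f|\le|E|$ by minimality. Theorem 5 gives $\mathcal L(F_f)=\mathcal L(E)$. It also shows that $C_n$ is ordered. Thus $t\ge n$ and $F_f\in C_t$.

Since $C_t$ is ordered, the query $W_i$ is accepted exactly when $|W_i|\ge|E[0]|$. The procedure therefore finds the index $i$ with $W_i=E[0]$. The words $W_1,\dots,W_m$ have distinct lengths, so $i\le|E[0]|+1\le n-1$. Doubling and bisection take $O(\log n)$ queries. The output $F$ satisfies $|F|\le|F_f|\le|E|$ and $F[0]=E[0]$. Applying Theorem 5 in both directions gives $\mathcal L(F)=\mathcal L(E)$.

If $n$ is given, set $t=n$ and use bisection alone. Each member of $C_n$ contains a term, since $|X|>n$. Its shortest word therefore has length at most $n-2$. Hence $m\le n-1$, and $\lceil\log_2(n-1)\rceil$ queries suffice.

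Conversely, the $n-1$ power-free expressions $a^ia^*$, $0\le i\le n-2$, have different languages. Every long word $a^N$ is a 1-uniform example of all of them. Since $q$ queries distinguish at most $2^q$ languages, the bound is exact. ∎

## 4 Generalized Examples and Lower Bounds

We now relax the assumptions of Theorem 1 one at a time.

For readability the constructions use four letters $\#,d,a,b$. To pass to two letters, code them by $0,01,011,0111$. This injective coding preserves height, examples, factors and rough equivalence, and multiplies size by at most 4. It also preserves primitivity. Indeed, if the code of a nonempty word is $A^m$, every copy of $A$ begins with 0 and hence at the beginning of a codeword. So the original word is an $m$-th power.

Let us call languages $L_w$, $w\in\{0,1\}^k$, *hidden by* a language $L$ if the symmetric differences $D_w=L_w\triangle L$ are nonempty and pairwise disjoint.

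**Lemma 4** (cf. [3]) *Let the languages $L_w$ be hidden by $L$, and fix the input of an algorithm.*

1. *If the algorithm is randomized and asks at most $q$ queries, it identifies a uniformly chosen $L_w$ with probability at most $(q+1)/2^k$.*
2. *If it is deterministic and identifies $L$ and every $L_w$, it asks at least $2^k$ queries on the target $L$.*

*Proof.* Fix the random choices and answer up to $q$ queries according to $L$. These queries meet at most $q$ of the sets $D_w$. For all other $w$ the computation on $L_w$ is this same computation, and its output is correct for at most one of them. Averaging proves 1.

For 2, the queries on the target $L$ must meet every $D_w$. Otherwise the outputs for $L$ and $L_w$ would coincide. ∎

The usual way to apply this lemma is to add one secret word to a language. Here the secret must be part of a union-free expression, all of whose parts appear in the example. We therefore place it in a loop whose long unfoldings do not depend on the secret. A second loop accepts all words that might give partial information about it.

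**Lemma 5** *Let $A_0,A_1,K$ be $*$-expressions whose languages lie in $\mathcal L(a^*b^*)$. Suppose that $\mathcal L(K)=\mathcal L(A_0)\cap\mathcal L(A_1)$ and that neither of $\mathcal L(A_0),\mathcal L(A_1)$ contains the other. Let $U$ be the concatenation of $k$ copies of $a^*b^*d^*$, and put*
$$M=\#\,U\,dKd\,U,\qquad T_w=\#\,dA_{w_1}dA_{w_2}d\cdots A_{w_k}d,\qquad E_w=M^*\,T_w^* .$$
*Then the languages $\mathcal L(E_w)$ are hidden by $L=\mathcal L(M^*)$.*

*Proof.* A word of $\mathcal L(T_w)$ has the form $Z=\#dZ_1d\cdots Z_kd$, with $Z_i\in\mathcal L(A_{w_i})$. We claim that $Z\in\mathcal L(M)$ exactly when some $Z_i$ lies in $\mathcal L(K)$.

If $Z\in\mathcal L(M)$, the part matched by $K$ lies between two consecutive letters $d$, so it is one of the $Z_i$. Conversely, let $Z_i\in\mathcal L(K)$. The words $dZ_1\cdots dZ_{i-1}$ and $Z_{i+1}d\cdots Z_kd$ both lie in $\mathcal L(U)$, so $Z\in\mathcal L(M)$.

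It follows that $H_w=\mathcal L(T_w)\setminus\mathcal L(M)$ consists of the words $Z$ with
$$Z_i\in\mathcal L(A_{w_i})\setminus\mathcal L(A_{1-w_i})\quad\text{for all } i.$$
The sets $H_w$ are nonempty and pairwise disjoint.

Clearly $L\subseteq\mathcal L(E_w)$. Cut a word of $\mathcal L(E_w)$ into segments before each $\#$. The word is outside $L$ exactly when some segment is outside $\mathcal L(M)$. Every such segment lies in $H_w$, so the first one determines $w$. Thus the sets $D_w$ are pairwise disjoint. They are nonempty because $H_w\subseteq D_w$. ∎

*Proof of Theorem 2.* In Lemma 5 take
$$A_0=a^*ab^*,\qquad A_1=a^*b^*b,\qquad K=a^*ab^*b. \tag{2}$$
Each $E_w$ has height 2 and size $18k+13$. Every body is a single letter or generates only words with exactly one $\#$. Hence $E_w$ is power-free. Both $A_0$ and $A_1$ are roughly equivalent to $a^*b^*$, so all $E_w$ are roughly equivalent.

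The word $a^{f+1}b^{f+1}$ is obtained from both $A_0$ and $A_1$ with the factors $f$ and $f+1$. Therefore
$$X_f=M[f]^f\,\bigl(\#d\,(a^{f+1}b^{f+1}d)^k\bigr)^f$$
is obtained from every $E_w$ with these factors. Lemmas 5 and 4 give the probability bound.

Let $c>1$. For large $f$, the word $X_f$ is $c$-uniform and is long enough for a given learner on all the finitely many targets $E_w$. So the learner needs at least $2^k-1$ queries on one of them. Taking $k=\Theta(n)$ and using (1), we get $Q_c(n)=2^{\Theta(n)}$. ∎

Let us note three features of this construction.

First, more examples would not help. Any example of $E_w$ with factors in $[f_1,f_2]$, $f_1\ge2$, is an example of every $E_{w'}$ with factors in $[f_1-1,f_2+1]$.

Second, $X_2$ has length $O(k)$ and unfolds every loop at least twice. So the polynomial-time result of [11] does not extend to all union-free expressions of loop depth 2, or even to the power-free ones.

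Third, the bound also holds if subset queries with counterexamples are allowed. A language contained in $L$ is contained in every $\mathcal L(E_w)$. For any other language, a word of it outside $L$ is a valid counterexample for all but at most one $w$. The proof of Lemma 4 then applies unchanged.

*Proof of Theorem 3.* Take $A_0,A_1,K$ from (2), put $B=a^*b^*d$, and now let
$$M=\#\,B^*Kd\,B^*,\qquad E_\circ=M^*M^*.$$
For $k\ge1$ and $w\in\{0,1\}^k$ let
$$T_w=\#\,A_{w_1}d\cdots A_{w_k}d\,B^*B^*,\qquad E_w=M^*T_w^*.$$
The expressions $E_\circ$ and $E_w$ have height 3. They are power-free, since every word of $\mathcal L(B)$ has exactly one $d$, and every word of $\mathcal L(M)$ or $\mathcal L(T_w)$ has exactly one $\#$.

A word $\#Z_1d\cdots Z_md$ of $\mathcal L(T_w)$ is outside $\mathcal L(M)$ exactly when no $Z_i$ lies in $\mathcal L(K)$. Such words exist, and their parts $Z_1,\dots,Z_k$ determine $w$. Cutting before each $\#$ as in Lemma 5, we see that for each fixed $k$ the languages $\mathcal L(E_w)$ are hidden by $\mathcal L(E_\circ)=\mathcal L(M^*)$.

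We have $E_\circ[f]=M[f]^fM[f]^f$, where
$$M[f]=\#(a^fb^fd)^f\,a^{f+1}b^{f+1}d\,(a^fb^fd)^f.$$
For $f>k$ the word $M[f]$ is also an example of $T_w$. To see this, unfold each $A_{w_i}$ to $a^fb^f$, and unfold the two terms $B^*$ with the factors $f+1-k$ and $f$. Thus $E_\circ[f]$ is an example of every $E_w$, with all factors in $[f-k,f+1]$.

Fix $k$. For all large $f$, this example is $c$-uniform and long enough for $E_\circ$ and for all $2^k$ targets $E_w$. By part 2 of Lemma 4, the learner then asks at least $2^k$ queries on $E_\circ$. Since $k$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4.* For part 1 apply Lemma 5 with
$$A_0=a^*a^*(bb)^*,\qquad A_1=(aa)^*b^*b^*,\qquad K=(aa)^*(bb)^*.$$
The expressions $E_w$ have height 2 and size $O(k)$. Since $A_0[f]=A_1[f]=a^{2f}b^{2f}$, the 1-uniform example $E_w[f]$ does not depend on $w$. By Lemma 4, at least $2^k-1$ queries are needed.

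For part 2 let $k\ge2$, $B=a^*b^*d$ and $K=a^*ab^*b$. Put $x_0=a$ and $x_1=b$. Write
$$V_i(A)=B^{i-1}Ad\,B^{k-i},$$
and let $V'_i(A)$ be the result of replacing every term $x^*$ of $V_i(A)$ by $x^*x$. Define
$$G_w=\bigcup_{i=1}^k\Bigl(V_i(K)\ \cup\ V_i(x_{1-w_i}^*)\ \cup\ V'_i(x_{w_i}^*)\Bigr).$$
This is a union of power-free $*$-expressions of height 1, of total size $O(k^2)$.

We have $V'_i(A)[f-1]=V_i(A)[f]$. Hence for $f\ge2$ the words
$$V_i(K)[f],\quad V_i(a^*)[f],\quad V_i(b^*)[f]\qquad(1\le i\le k)$$
form a 1-uniform sample for every $G_w$.

The component $V'_i(x_{w_i}^*)$ adds nothing to the language, since its words lie in $\mathcal L(V_{i'}(K))$ for any $i'\ne i$. So $\mathcal L(G_w)$ consists of all words $Z_1d\cdots Z_kd$ of $\mathcal L(B^k)$ except those in which every $Z_i$ is a positive power of $x_{w_i}$. These exceptional sets are nonempty and pairwise disjoint. The languages $\mathcal L(G_w)$ are therefore hidden by $\mathcal L(B^k)$, and Lemma 4 again gives at least $2^k-1$ queries. ∎

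## 5 Conclusions and Future Research

For identification up to rough equivalence, the value of $c$ does not affect what can be learned [5]. For exact identification of power-free $*$-expressions it decides the cost. When $c=1$, the only information missing from a long example is the length of the shortest word of the language. When $c>1$, an example cannot show whether a copy of a loop body belongs to the loop or stands next to it. These independent choices can hold a secret that takes exponentially many queries to find.

Three questions remain open. First, the length $l$ in Theorem 5 comes from a finiteness argument, and, as in [5], no explicit bound is given. It would be interesting to know whether a factor polynomial in $n$ suffices. Second, Theorem 2 uses height 2, and we do not know whether polynomially many queries suffice for all power-free $*$-expressions of height 1 when $c>1$. Third, the bound for unions in Theorem 4 does not match the upper bound $2^{O(n)}$.
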